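# Model predictive control can be chaotic at every horizon in concave problems with a stable turnpike

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a turnpike property, Nonlinear Model Predictive Control (NMPC) without terminal conditions steers the state into a neighborhood of the optimal equilibrium. This paper asks what the closed loop can do inside this neighborhood. We consider concave problems with discount factor $\beta$ in which the next state is chosen from a fixed compact convex set. For strongly concave payoffs with Lipschitz gradient and condition number at most $\kappa$, we find the sharp threshold $\kappa^*=3+2\beta+2\sqrt2\,(1+\beta)$. Below it, the closed loop converges for every horizon $N\ge2$. Above it, there is a single problem whose closed loop is chaotic for every horizon, on a set that shrinks as the horizon grows, although for $\beta<1$ its optimal feedback is a linear contraction. More generally, the dynamics can be prescribed independently for each horizon, subject to an explicit Lipschitz bound. If the payoff is $C^2$ near an interior, globally exponentially stable optimal equilibrium, convergence is restored for long horizons. We also solve a scalar constrained linear quadratic problem whose closed loop has period three for all horizons and all discount factors. Finally, for one prescribed horizon and a suitably large condition number, we realize any Lipschitz map of the state space into its interior.

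## 1. Introduction

Grüne, Semmler and Stieler (2015) proposed NMPC as a method for solving discounted decision problems in economics. They also interpreted it as a model of an agent who looks $N$ periods ahead and revises the plan in every period, as in the rolling planning literature (Kaganovich, 1985). They proved that under a turnpike property the payoff of this agent approaches the optimal one as $N\to\infty$. For undiscounted strictly dissipative problems, Grüne (2013) and Grüne and Stieler (2014) showed that the closed loop enters a neighborhood of the optimal equilibrium which shrinks with $N$; see Grüne and Zanon (2024) for extensions. The optimal equilibrium itself is in general not a rest point unless a terminal cost is added (Zanon and Faulwasser, 2018).

These results leave open what happens inside the neighborhood. In the basic growth model, the closed loop settles at a slightly displaced steady state. Is this always so when the problem is concave and the horizon is long? Or can replanning by itself create fluctuations in an economy whose optimal paths all converge?

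For infinite horizon optimal paths, the scope for fluctuations is well understood. Every $C^2$ map, and even every Lipschitz map, is the optimal policy of a concave problem if $\beta$ is small enough (Boldrin and Montrucchio, 1986; Mitra and Sorger, 1999). Patience restricts this freedom. Under strong concavity the topological entropy in dimension $n$ is at most $n\ln(1/\beta)$ (Montrucchio and Sorger, 1996). In strictly concave scalar models, period three requires $\beta<(3-\sqrt5)/2$ (Mitra, 1996; Nishimura and Yano, 1996). One might expect a long horizon to restrict a patient NMPC agent in a similar way.

We show that it does not. For a strongly concave payoff with condition number at most $\kappa$, and a next state chosen from a fixed compact convex set, the relevant quantity is

$$L(\kappa,\beta):=\frac{\kappa-1}{2\sqrt{(1+\beta)(\kappa+\beta)}}. \tag{1.1}$$

Every NMPC feedback with $N\ge2$ has Lipschitz constant at most $L(\kappa,\beta)$. Conversely, take any sequence $H_1,H_2,\dots$ of self-maps of the unit ball with a common smaller Lipschitz constant. We construct one problem whose closed loop with horizon $N$ is absorbed by a small ball, on which it is a rescaled copy of $H_N$. Thus the largest entropy that can be sustained at all horizons has supremum $n\max\{0,\ln L(\kappa,\beta)\}$. For large $\kappa$ this stays bounded away from zero as $\beta\to1$.

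Several earlier results are related. Continuous feedback laws can be obtained from parametric convex programs (Baes et al., 2008), and continuous piecewise affine ones from linear MPC with horizon at most two (Nguyen et al., 2017). Stability of constrained linear MPC is undecidable already for $N=1$ (Löfberg, 2026). These constructions use a single program or a short horizon, whereas we control all horizons of one problem together with its infinite horizon solution. Müller and Grüne (2016) study NMPC when the optimal behavior is itself periodic. Dawid (2005) obtains fluctuations under replanning when the technology is imperfectly known. Here the optimal behavior is stationary and the model is known exactly.

Section 2 introduces the setting, and Section 3 gives two sufficient conditions for convergence. Section 4 solves an explicit example. Section 5 contains the main construction, and Section 6 treats fluctuations on the whole state space. Section 7 concludes.

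## 2. Nonlinear model predictive control for concave problems

### 2.1. Problem formulation

Let $X\subset\mathbb R^n$ be compact and convex, let $\beta\in(0,1]$, and let $\ell:\mathbb R^n\times\mathbb R^n\to\mathbb R$ be convex. With the payoff $g=-\ell$ we consider

$$V_N(x):=\max\sum_{k=0}^{N-1}\beta^kg(x(k),u(k)),\qquad x(k+1)=u(k)\in X,\quad x(0)=x.$$

The horizon $N=\infty$ is admitted only if $\beta<1$, with the convention $\infty-1=\infty$. The functions $W_N:=-V_N$ satisfy $W_0=0$ and

$$W_N(x)=\min_{y\in X}\{\ell(x,y)+\beta W_{N-1}(y)\}. \tag{2.1}$$

In all cases below the minimizer is unique, and we denote it by $\mu_N(x)$. The *open loop* trajectories obey $x(j+1)=\mu_{N-j}(x(j))$. The *closed loop* trajectories obey $x(j+1)=\mu_N(x(j))$.

For $0<m<M$, let $\mathcal F(m,M)$ be the class of $C^1$ functions $F$ with

$$\Big|\nabla F(z)-\nabla F(z')-\tfrac{M+m}2(z-z')\Big|\le\tfrac{M-m}2|z-z'|\quad\text{for all }z,z', \tag{2.2}$$

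where $|\cdot|$ is the Euclidean norm. Equivalently, $\nabla F$ is locally Lipschitz and $mI\le D^2F\le MI$ almost everywhere. Multiplying $\ell$ by a positive constant does not change $\mu_N$. It therefore suffices to consider $\ell\in\mathcal F(1,\kappa)$, where $\kappa>1$ bounds the *condition number*.

We will often write the cost as $\ell(x,y)=F(x,y)+\langle p,x-\beta y\rangle$ with $p\in\mathbb R^n$. Then $U_k:=W_k-\langle p,\cdot\rangle$ satisfies

$$U_0=-\langle p,\cdot\rangle,\qquad U_k(x)=\min_{y\in X}\{F(x,y)+\beta U_{k-1}(y)\}, \tag{2.3}$$

with the same minimizers as in (2.1).

### 2.2. Value functions and the turnpike property

The first part of the next lemma is a version of the classical value loss inequality, cf. McKenzie (1986).

**Lemma 2.1.** *Let $\ell\in\mathcal F(1,\kappa)$ and $1\le N\le\infty$.*

*(i) $W_N$ is differentiable with $\nabla W_N(x)=\nabla_x\ell(x,\mu_N(x))$. The function $D_N(x,x'):=W_N(x')-W_N(x)-\langle\nabla W_N(x),x'-x\rangle$ satisfies, with $D_0=0$,*

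$$\tfrac12|x-x'|^2+\beta D_{N-1}(\mu_N(x),\mu_N(x'))\le D_N(x,x')\le\tfrac\kappa2|x-x'|^2. \tag{2.4}$$

*For finite $N$ this also holds when $X=\mathbb R^n$.*

*(ii) If $\beta<1$, then $\sup_X|\mu_N-\mu_\infty|\le C\beta^{N/2}$ with $C$ independent of $N$.*

**Proof.** (i) Formula (2.1) defines a convex function on $\mathbb R^n$. Let $y=\mu_N(x)$ and $y'=\mu_N(x')$. The function $\ell(\cdot,y)+\beta W_{N-1}(y)$ touches $W_N$ from above at $x$. This gives differentiability, the gradient formula and the upper bound. Strong convexity of $\ell$ yields

$$D_N(x,x')\ge\tfrac12|x-x'|^2+\beta D_{N-1}(y,y')+\langle\nabla_y\ell(x,y)+\beta\nabla W_{N-1}(y),y'-y\rangle,$$

and the last term is nonnegative by optimality of $y$.

(ii) The objectives in (2.1) for $N$ and $\infty$ are $1$-strongly convex in $y$. Evaluating each at the minimizer of the other and adding gives

$$|\mu_N(x)-\mu_\infty(x)|^2\le2\beta\sup_X|W_{N-1}-W_\infty|\le2\beta^N\sup_X|W_\infty|.\qquad\square$$

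For $\beta<1$ we say that the problem has a *stable turnpike* if $\mu_\infty$ is a contraction with fixed point $x^\star\in\operatorname{int}X$, and $\sup_X|\mu_N-\mu_\infty|\le C\theta^N$ for some $\theta<1$. For $\ell\in\mathcal F(1,\kappa)$ the second condition is automatic by Lemma 2.1.

If $\lambda<1$ is the contraction constant, open loop trajectories satisfy $|x(j+1)-x^\star|\le\lambda|x(j)-x^\star|+C\theta^{N-j}$, and hence

$$|x(j)-x^\star|\le C'(\lambda^j+\theta^{N-j}).$$

Moreover, by (2.1) all $V_N$ share a Lipschitz constant on $X$. A stable turnpike therefore implies Assumption 3.1 of Grüne et al. (2015), with exponential rates.

## 3. Convergence analysis

### 3.1. The case of small condition numbers

Put $\kappa^*(\beta):=3+2\beta+2\sqrt2\,(1+\beta)$. This is the only solution $\kappa>1$ of $L(\kappa,\beta)=1$. It never exceeds $5+4\sqrt2\approx10.66$.

**Theorem 3.1.** *Let $\ell\in\mathcal F(1,\kappa)$ and $2\le N\le\infty$. Then $\mu_N$ is Lipschitz with constant $L(\kappa,\beta)$. In particular, if $\kappa<\kappa^*(\beta)$, all closed loop trajectories converge exponentially to a unique equilibrium, which may depend on $N$.*

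**Proof.** Let $z=(x,\mu_N(x))$ and $z'=(x',\mu_N(x'))$, and denote differences between the two points by $\Delta$. Since $N\ge2$, inequality (2.4) shows that $\nabla W_{N-1}$ is strongly monotone with constant $1$. Adding the two optimality conditions gives

$$\langle\Delta\nabla_y\ell,\Delta y\rangle\le-\beta|\Delta y|^2.$$

Together with (2.2) this implies

$$\Big(\tfrac{\kappa+1}2+\beta\Big)|\Delta y|^2\le\Big\langle\tfrac{\kappa+1}2\Delta y-\Delta\nabla_y\ell,\Delta y\Big\rangle\le\tfrac{\kappa-1}2|\Delta z|\,|\Delta y|.$$

Dividing by $|\Delta y|$, squaring and using $|\Delta z|^2=|\Delta x|^2+|\Delta y|^2$, we obtain

$$(1+\beta)(\kappa+\beta)|\Delta y|^2\le\tfrac14(\kappa-1)^2|\Delta x|^2.$$

The last assertion follows from Banach's fixed point theorem. $\square$

For the optimal feedback, patience gives much more. By (2.4),

$$\beta D_\infty(\mu_\infty(x),\mu_\infty(x'))\le(1-1/\kappa)D_\infty(x,x'),$$

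so optimal trajectories converge whenever $\kappa<1/(1-\beta)$. This argument fails for the closed loop, because each replanning step replaces $D_{N-1}$ by $D_N$. We will see that the failure is real.

### 3.2. The case of smooth payoffs

**Theorem 3.2.** *Let $\beta<1$ and $\ell\in\mathcal F(1,\kappa)$. Assume that there are $x^\star\in\operatorname{int}X$, $C>0$ and $\theta<1$ with $|\mu_\infty^k(x)-x^\star|\le C\theta^k|x-x^\star|$ for all $x\in X$ and all $k$. If $\ell$ is $C^2$ near $(x^\star,x^\star)$, then for all sufficiently large $N$ the closed loop has a unique equilibrium, which attracts all trajectories.*

**Proof.** Let $S=D^2\ell(x^\star,x^\star)$ and consider the linearized Euler equation

$$S_{yx}\xi_{j-1}+(S_{yy}+\beta S_{xx})\xi_j+\beta S_{xy}\xi_{j+1}=0,\qquad j\ge1. \tag{3.1}$$

It is the optimality condition for the functional $\sum_j\beta^j\langle S(\xi_j,\xi_{j+1}),(\xi_j,\xi_{j+1})\rangle$ with given $\xi_0$. This functional is continuous and strongly convex on the Hilbert space of sequences with $\sum_j\beta^j|\xi_j|^2<\infty$. Hence (3.1) has exactly one solution in this space for each $\xi_0$, and $\xi_1=A\xi_0$ for a matrix $A$.

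We claim that for each $\eta>0$ there are $N_0$ and a neighborhood of $x^\star$ on which

$$|\mu_N(x)-\mu_N(x')-A(x-x')|\le\eta|x-x'|\quad\text{for all }N_0\le N\le\infty. \tag{3.2}$$

Otherwise (3.2) fails along sequences $N_i\to\infty$ and $x_i\ne x_i'$ tending to $x^\star$. Let $x_i(j)$ and $x_i'(j)$ be the corresponding open loop trajectories. By Lemma 2.1(ii) and Theorem 3.1, both tend to $x^\star$ for each fixed $j$. For large $i$ they therefore satisfy the Euler equation

$$\nabla_y\ell(x(j-1),x(j))+\beta\nabla_x\ell(x(j),x(j+1))=0.$$

Iterating (2.4) shows that $\xi^i_j:=(x_i(j)-x_i'(j))/|x_i-x_i'|$ satisfies $\sum_{j<N_i}\beta^j|\xi_j^i|^2\le\kappa$. A subsequence converges termwise to an element of the Hilbert space. Since $\ell$ is $C^2$ near $(x^\star,x^\star)$, the limit solves (3.1). Thus $\xi_1=A\xi_0$, which contradicts the failure of (3.2).

For $N=\infty$, (3.2) shows that $D\mu_\infty(x^\star)=A$. By the chain rule $\|A^k\|\le C\theta^k$, so $A$ is a contraction in a suitable norm. By (3.2), all $\mu_N$ with large $N$ are contractions, with a common constant, on a closed ball $K$ around $x^\star$ in this norm. They map $K$ into itself for large $N$, because $\mu_N(x^\star)\to x^\star$.

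Finally, $\mu_\infty^k(X)\subset\operatorname{int}K$ for some $k$. Uniform convergence gives $\mu_N^k(X)\subset K$ for large $N$, and the assertion follows. $\square$

## 4. A one dimensional example

We next show that convergence can fail at every horizon in a very small problem. Let $X=[-3,3]$ and

$$\ell(x,y)=\tfrac12G(x,y)^2+x-\beta y,\qquad G(x,y)=\max\Big\{y-\frac x4,\ \frac x4-y,\ \frac{3x}4+\frac y2\Big\}. \tag{4.1}$$

This cost is convex, and strictly convex in $y$, but it is not differentiable. We can introduce a second control $t$, with cost $t^2/2$, which must dominate the three linear expressions in $G$. Then (4.1) becomes a convex linear quadratic problem with linear inequality constraints. Constraints of Leontief type were used by Nishimura and Yano (1995) to generate tent maps as *optimal* policies. Here the optimal policy will be a contraction.

The problem is strictly dissipative at $0$. Indeed, $G\ge|y-x/4|$ gives $G^2/2\ge y^2/4-x^2/32$. Hence the storage function $s(x)=x^2/4-x$ satisfies $\ell(x,y)+s(x)-\beta s(y)\ge7x^2/32$.

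Define

$$T(\xi):=\begin{cases}(\xi+7)/4,&\xi\le1,\\ 2\xi,&1\le\xi\le2,\\ 7-3\xi/2,&2\le\xi\le6,\\ -\xi/3,&\xi\ge6.\end{cases}$$

**Theorem 4.1.** *For problem (4.1), every $\beta\in(0,1]$ and every finite $N\ge1$,*

$$\mu_N(x)=r_N\,T(x/r_N),\qquad r_N=\tfrac{16}7(\beta/4)^N.$$

*Every closed loop trajectory enters the invariant interval $[r_N,4r_N]$. This interval contains the cycle $r_N\mapsto2r_N\mapsto4r_N\mapsto r_N$, and on it $\mu_N$ has topological entropy $\ln\frac{1+\sqrt5}2$. If $\beta<1$, then $\mu_\infty(x)=\min\{x/4,-x/3\}$ and the problem has a stable turnpike.*

**Proof.** We first show that $\eta=T(\xi)$ minimizes the strictly convex function $\frac12G(\xi,\eta)^2-\frac74\eta$ over $\mathbb R$. At $\eta=T(\xi)$, the subdifferential of $\frac12G^2$ with respect to $\eta$ is as follows.

| Range of $\xi$ | Active terms in $G$ | Value of $G$ | Subdifferential |
|---|---|---|---|
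| $\xi<1$ | first | $7/4$ | $\{7/4\}$ |
| $1\le\xi\le2$ | first and third | $7\xi/4$ | $[7\xi/8,\,7\xi/4]$ |
| $2<\xi<6$ | third | $7/2$ | $\{7/4\}$ |
| $\xi\ge6$ | second and third | $7\xi/12$ | $[-7\xi/12,\,7\xi/24]$ |

In each case it contains $7/4$. By homogeneity, for $c>0$ and $r=4c/7$ the minimizer of $\frac12G(x,y)^2-cy$ is $y=rT(x/r)$. Furthermore,

$$\min_y\{\tfrac12G(x,y)^2-cy\}\ge-\tfrac12c^2-\tfrac14cx,\quad\text{with equality for }x\le r. \tag{4.2}$$

This follows from $G\ge|y-x/4|$ and from $G=c$ at the minimizer when $x\le r$.

Now use (2.3) with $F=G^2/2$ and $p=1$. We show by induction that $U_k(x)\ge C_k-(\beta/4)^kx$ on $X$ for a constant $C_k$, with equality for $x\le r_k$. For $k=0$ equality holds everywhere.

Replace $U_{k-1}$ in (2.3) by its affine minorant. This gives the problem just solved, with $c=\beta(\beta/4)^{k-1}$ and $r=r_k$. For $x\in X$ its minimizer lies in $[-1,4r_k]\subset X$. Since $4r_k=\beta r_{k-1}\le r_{k-1}$, the minorant is exact at this minimizer. Hence $\mu_k(x)=r_kT(x/r_k)$, and (4.2) completes the induction.

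If $\xi>4$, then $T(\xi)<1$. If $\xi<1$, then $\xi+1<T(\xi)<2$. Thus all orbits of $T$ enter $[1,4]$. There $T$ maps $[1,2]$ affinely onto $[2,4]$, and $[2,4]$ affinely onto $[1,4]$. It is an expanding Markov map whose transition matrix has spectral radius $(1+\sqrt5)/2$, which gives the entropy.

Finally, let $\beta<1$. For $x\le0$ we have $G(x,x/4)=0$. For $x\ge0$ we have

$$G\ge\tfrac13\Big(\frac x4-y\Big)+\tfrac23\Big(\frac{3x}4+\frac y2\Big)=\frac{7x}{12},$$

with equality at $y=-x/3$. Both minimizers are nonpositive. Hence $U_\infty(x)=\frac{49}{288}\max\{x,0\}^2$ solves the Bellman equation, with the stated feedback. The formulas give $0\le\mu_N-\mu_\infty\le\frac{14}3r_N$, so the turnpike is stable. $\square$

On its absorbing interval the closed loop has slopes $2$ and $-3/2$, so every periodic orbit is repelling. Increasing $N$ changes the amplitude of the fluctuations and nothing else. They are caused entirely by the missing salvage value: with the terminal payoff $V_0(x)=-x$ we have $U_0=0$, and the last step of the proof gives $\mu_N(x)=\min\{x/4,-x/3\}$ for all $N$.

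## 5. Arbitrary dynamics for all horizons

We return to the class $\mathcal F(1,\kappa)$ and prove the converse of Theorem 3.1. In a linear quadratic problem, the closed loop with horizon $N$ rests at a point $e_N$. But the agent at $e_N$ plans to stay there for one period only. The transition $(e_N,e_N)$ is thus used in the first step of the plan and never again. We can therefore change the cost near this transition without changing the agent's valuation of the future. Since the points $e_N$ are distinct, this can be done for all $N$ at once.

We need the following extension theorem. It is Theorem 2.4 of Azagra et al. (2018), applied after subtracting $\frac m2|z|^2$; for finite sets see Taylor et al. (2017). Let $E\subset\mathbb R^d$, $f:E\to\mathbb R$ and $w:E\to\mathbb R^d$ satisfy

$$f(z')-f(z)-\langle w(z),z'-z\rangle\ge\frac m2|z'-z|^2+\frac{|w(z')-w(z)-m(z'-z)|^2}{2(M-m)} \tag{5.1}$$

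for all $z,z'\in E$. Then there is $F\in\mathcal F(m,M)$ with $F=f$ and $\nabla F=w$ on $E$. Building a payoff from a prescribed policy and a quadratic value function is an idea of Boldrin and Montrucchio (1986) and Mitra and Sorger (1999).

### 5.1. The local construction

Let $B$ be the closed unit ball of $\mathbb R^n$, and fix $0\le L<L(\kappa,\beta)$. By (1.1) and continuity we can choose $b\in(0,1/4]$ so small that, with $a=1+2b$, $m=1+b$ and $M=\kappa-b$,

$$a+b<M,\qquad L^2\le\frac{(M-m)^2}{4(m+\beta a)(M+\beta a)}. \tag{5.2}$$

The quadratic form $Q(x,y):=\frac a2(|x|^2+|y|^2)-b\langle x,y\rangle$ has Hessian eigenvalues $a\pm b$, so $Q\in\mathcal F(m,M)$.

**Lemma 5.1.** *Let $P\in[0,a]$ and let $H:B\to B$ be $L$-Lipschitz. There is a compactly supported $C^1$ function $\varphi$ with $Q+\varphi\in\mathcal F(1,\kappa)$ such that*

$$\psi(x):=\operatorname*{argmin}_{y\in\mathbb R^n}\Big\{(Q+\varphi)(x,y)+\tfrac{\beta P}2|y|^2\Big\}$$

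*satisfies $\psi=H$ on $B$ and $|\psi(x)|\le\max\{1,|x|/2\}$ on $\mathbb R^n$.*

**Proof.** Extend $H$ to $\mathbb R^n$ by composing it with the projection onto $B$. On the graph of $H$ prescribe

$$f(x,y)=\tfrac{M+m}4|x|^2-\tfrac{\beta P}2|y|^2,\qquad w(x,y)=\big(\tfrac{M+m}2x,\,-\beta Py\big).$$

For these data, (5.1) reduces to

$$\frac{M-m}4|\Delta x|^2\ge\frac{(m+\beta P)(M+\beta P)}{M-m}|\Delta y|^2,$$

which holds by (5.2). We obtain $F\in\mathcal F(m,M)$ such that, for each $x$, the map

$$Y_x(y):=\nabla_yF(x,y)+\beta Py$$

vanishes at $y=H(x)$. This map is strongly monotone with constant $1$ and Lipschitz with constant $\kappa+a$. Since $|H(x)|\le1$, it follows that

$$\langle Y_x(y),y\rangle\ge|y|^2-(\kappa+a)|y|. \tag{5.3}$$

We join $F$ to $Q$ by a logarithmic cutoff. Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $R\ge3$ put

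$$\chi(z)=\chi_0(\ln|z|/\ln R),\qquad\Gamma=F-Q,\qquad\varphi=\chi\Gamma,$$

with $\chi(0)=1$. For $|z|\ge1$, and with $C$ independent of $R$,

$$|\Gamma|\le C|z|^2,\quad|\nabla\Gamma|\le C|z|,\quad|\nabla\chi|\le\frac C{|z|\ln R},\quad\|D^2\chi\|\le\frac C{|z|^2\ln R}.$$

Consequently $D^2(Q+\varphi)=(1-\chi)D^2Q+\chi D^2F+O(1/\ln R)$ almost everywhere. As $1<m<M<\kappa$, we have $Q+\varphi\in\mathcal F(1,\kappa)$ for large $R$.

The point $y=\psi(x)$ is characterized by

$$(1-\chi)\big((a+\beta P)y-bx\big)+\chi Y_x(y)+\Gamma\nabla_y\chi=0. \tag{5.4}$$

If $z=(x,y)$ satisfies $|z|\le R$, this says $y=H(x)$. In particular, $H(x)$ solves (5.4) for $x\in B$, so $\psi=H$ on $B$.

It remains to exclude solutions with $|z|>R$ and $|y|>|x|/2$. For such a point $|y|>|z|/3$, and

$$\langle(a+\beta P)y-bx,y\rangle\ge(a-2b)|y|^2=|y|^2.$$

Taking the inner product of (5.4) with $y$ and using (5.3) gives

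$$0\ge|y|^2-(\kappa+a)|y|-C'|y|^2/\ln R.$$

Since $|y|>R/3$, this is impossible for large $R$. $\square$

### 5.2. The main result

**Theorem 5.2.** *Let $\beta\in(0,1]$, $\kappa>1$, $0\le L<L(\kappa,\beta)$ and $X=B$. Let $H_1,H_2,\ldots:B\to B$ be arbitrary $L$-Lipschitz maps. Then there are a cost $\ell\in\mathcal F(1,\kappa)$ and balls $e_N+r_NB\subset X$, with $e_N\to0$ and $r_N\to0$, such that for every finite $N\ge1$:*

*(i) $\mu_N(e_N+r_N\xi)=e_N+r_NH_N(\xi)$ for all $\xi\in B$;*

*(ii) $|\mu_N(x)-e_N|\le\max\{r_N,|x-e_N|/2\}$ for all $x\in X$.*

*In particular, every closed loop trajectory enters $e_N+r_NB$ in finite time and then follows $H_N$. If $\beta<1$, then $\mu_\infty(x)=\lambda x$ for some $\lambda\in(0,1/4]$, and the problem has a stable turnpike.*

**Proof.** Fix a unit vector $v$ and let $p=v/4$. We work with (2.3) and at first minimize over $y\in\mathbb R^n$.

*Step 1: the unperturbed problem.* For $F=Q$, the value functions and feedbacks are given by

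$$\nabla U^0_k(x)=P_kx-q_kv,\qquad\mu_k^0(x)=\lambda_kx+c_kv.$$

Here $P_0=0$, $q_0=1/4$, and

$$d_k=a+\beta P_{k-1},\quad\lambda_k=\frac b{d_k},\quad c_k=\frac{\beta q_{k-1}}{d_k},\quad P_k=a-b\lambda_k,\quad q_k=bc_k.$$

Thus $P_k\in[0,a]$, $d_k\ge1$, $0<\lambda_k\le1/4$, $0<c_1\le1/4$ and $c_{k+1}=\beta\lambda_{k+1}c_k$. The fixed point of $\mu_k^0$ is $e_k=\varepsilon_kv$ with $\varepsilon_k=c_k/(1-\lambda_k)$. We have

$$q_k\le c_k\le\varepsilon_k\le\tfrac43c_k,\qquad\varepsilon_{k+1}\le\varepsilon_k/3. \tag{5.5}$$

Hence $|e_j-e_k|\ge\frac23\max\{\varepsilon_j,\varepsilon_k\}$ for $j\ne k$, and the sets

$$Z_k:=\{(x,y):|x-e_k|<\varepsilon_k/20,\ |y-e_k|<\varepsilon_k/20\}$$

are pairwise disjoint.

*Step 2: the perturbation.* Let $\varphi_k$ and $\psi_k$ be given by Lemma 5.1 for $P=P_{k-1}$ and $H=H_k$. Put

$$\Phi_k(z):=r_k^2\,\varphi_k\big((z-(e_k,e_k))/r_k\big),$$

$$\delta_k:=\frac{2^{-k}}{200},\qquad\sigma_k:=2\sum_{j=1}^k\delta_j\le\frac1{100},$$

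with $\sigma_0=0$. Choose $r_k\in(0,\varepsilon_k/20]$ so small that $\Phi_k$ is supported in $Z_k$ and $|\nabla\Phi_k|\le\delta_kq_k$.

The scaling preserves bounds on the Hessian and the supports are disjoint. Hence $Q+\sum_{j\le k}\Phi_j\in\mathcal F(1,\kappa)$ for each $k$. The series $\Phi:=\sum_k\Phi_k$ converges uniformly together with its gradient, so $F:=Q+\Phi\in\mathcal F(1,\kappa)$ by (2.2). We set $\ell(x,y)=F(x,y)+\langle p,x-\beta y\rangle$.

*Step 3: the perturbations do not interfere.* Let $\rho_k:=\nabla U_k-\nabla U_k^0$, so that $\rho_0=0$. For $y=\mu_k(x)$, the optimality condition and Lemma 2.1(i) give

$$d_k\big(y-\mu_k^0(x)\big)=-\nabla_y\Phi(x,y)-\beta\rho_{k-1}(y), \tag{5.6}$$

$$\rho_k(x)=-b\big(y-\mu_k^0(x)\big)+\nabla_x\Phi(x,y). \tag{5.7}$$

We prove the following three statements by induction on $k\ge1$, for all $x\in\mathbb R^n$:

(a) if $(x,\mu_k(x))\in Z_j$, then $j=k$;

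(b) $|\mu_k(x)-\mu_k^0(x)|\le\sigma_kc_k$ and $|\rho_k(x)|\le\sigma_kq_k$;

(c) $\rho_k(x)=0$ if $|x|\le\varepsilon_k/2$.

The bound on $\rho_{k-1}$ and (5.6) yield

$$|y-\mu_k^0(x)|\le|\nabla\Phi(x,y)|+\sigma_{k-1}c_k. \tag{5.8}$$

Suppose that $(x,y)\in Z_j$ with $j\ne k$, and let $\varepsilon=\max\{\varepsilon_j,\varepsilon_k\}$. By (5.5), the right hand side of (5.8) is at most $\varepsilon/50$. On the other hand,

$$y-\mu_k^0(x)=(1-\lambda_k)(e_j-e_k)+(y-e_j)-\lambda_k(x-e_j)$$

has norm at least $\varepsilon/2-\varepsilon/16$. This contradiction proves (a).

It follows that $|\nabla\Phi(x,y)|\le\delta_kq_k\le\delta_kc_k$. Then (5.8) gives $|y-\mu^0_k(x)|\le(\delta_k+\sigma_{k-1})c_k$. By (5.7) and $q_k=bc_k$ we get $|\rho_k(x)|\le(2\delta_k+\sigma_{k-1})q_k$. This proves (b).

If $|x|\le\varepsilon_k/2$, then $(x,y)\notin Z_k$, so $\nabla\Phi(x,y)=0$ by (a). By (b),

$$|y|\le\tfrac18\varepsilon_k+\tfrac{101}{100}\varepsilon_k\le\tfrac32\varepsilon_k.$$

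This implies $\rho_{k-1}(y)=0$: for $k=1$ trivially, and for $k\ge2$ by (c), since $\frac32\varepsilon_k\le\varepsilon_{k-1}/2$. Now (5.6) and (5.7) give $\rho_k(x)=0$, which proves (c).

*Step 4: the closed loop.* Let $y=\mu_N(x)$. By (b),

$$|y-e_N|\le\tfrac14|x-e_N|+\tfrac1{100}\varepsilon_N.$$

This proves (ii) when $|x-e_N|\ge\varepsilon_N$. If $|x-e_N|\le\varepsilon_N$, it gives $|y|\le\frac32\varepsilon_N$, so again $\rho_{N-1}(y)=0$. By (a), we have $\nabla\Phi(x,y)=\nabla\Phi_N(x,y)$. Writing $x=e_N+r_N\xi$ and $y=e_N+r_N\eta$, equation (5.6) becomes

$$(a+\beta P_{N-1})\eta-b\xi+\nabla_y\varphi_N(\xi,\eta)=0.$$

This means $\eta=\psi_N(\xi)$. Lemma 5.1 now yields (i) and the remaining case of (ii).

For $x\in B$, (b) gives $|\mu_k(x)|\le\frac14+\frac{101}{400}<1$. Thus the unconstrained solutions also solve the problem with $X=B$. The balls $e_N+r_NB$ lie in $B$ by (5.5).

*Step 5: the infinite horizon.* Let $\beta<1$. Choose $P\in[0,a]$ with $P=a-b^2/(a+\beta P)$, and put $\lambda=b/(a+\beta P)\le1/4$. The function $Q(x,\cdot)+\frac{\beta P}2|\cdot|^2$ has its minimum $\frac P2|x|^2$ at $\lambda x$.

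On every $Z_k$ we have $|y|>|x|/4$, so $\Phi$ and $\nabla\Phi$ vanish at $(x,\lambda x)$. By strong convexity, replacing $Q$ by $F$ changes neither the minimizer nor the minimum. Hence $U_\infty(x)=\frac P2|x|^2$ and $\mu_\infty(x)=\lambda x$. $\square$

### 5.3. The sharp threshold

Denote topological entropy by $h_{\rm top}$.

**Corollary 5.3.** *Let $X=B\subset\mathbb R^n$, $\beta\in(0,1]$ and $\kappa>1$. With $N$ ranging over the integers $N\ge2$,*

$$\sup_{\ell\in\mathcal F(1,\kappa)}\ \inf_Nh_{\rm top}(\mu_N)=\sup_{\ell\in\mathcal F(1,\kappa)}\ \sup_Nh_{\rm top}(\mu_N)=n\max\{0,\ln L(\kappa,\beta)\}.$$

*In particular, a problem whose closed loop has positive entropy at every horizon exists if and only if $\kappa>\kappa^*(\beta)$. For $\beta<1$ it can be chosen to have a stable turnpike.*

**Proof.** An $L$-Lipschitz self-map of $B$ has entropy at most $n\max\{0,\ln L\}$ (Katok and Hasselblatt, 1995, Section 3.2). So Theorem 3.1 gives the upper bound.

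For the lower bound, let $1<s<L(\kappa,\beta)$. Take a continuous piecewise affine self-map of $[-n^{-1/2},n^{-1/2}]$ with all slopes equal to $\pm s$. Its entropy is $\ln s$ (Misiurewicz and Szlenk, 1980). Its $n$-fold product, composed with the projection onto the cube, is an $s$-Lipschitz self-map of $B$ with entropy at least $n\ln s$. Apply Theorem 5.2 with every $H_N$ equal to this map, and let $s\to L(\kappa,\beta)$. $\square$

For the value $\beta=0.95$ used in the growth example of Grüne et al. (2015), we have $\kappa^*\approx10.42$. For $\kappa^*<\kappa<20$, optimal trajectories converge in every problem of the class, by Section 3.1. Yet the class contains problems whose closed loop is chaotic at every horizon.

Since the maps $H_N$ are unrelated, the behavior at one horizon says nothing about the next. For $\kappa>\kappa^*$, given any set of horizons, there is a problem that is chaotic on this set and convergent on its complement. The regularity in Theorem 5.2 is also essentially optimal. For $\beta<1$, Theorem 3.2 shows that the cost cannot be $C^2$ near the turnpike if infinitely many horizons are chaotic.

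## 6. Arbitrary dynamics on the whole state space

The invariant sets found so far shrink as $N\to\infty$, as they must under a stable turnpike. For one prescribed horizon, however large, the fluctuations need not be small.

**Lemma 6.1.** *Let $\beta<1$ and $N\in\mathbb N$. Let $h_1,\dots,h_N,h_\infty:X\to X$ be Lipschitz, with $h_\infty$ a contraction. Assume that for some vector $v$ the intervals $\langle v,h_k(X)\rangle$, $k=1,\dots,N,\infty$, are pairwise disjoint and arranged in increasing order. Then there are $\kappa>1$ and $\ell\in\mathcal F(1,\kappa)$ with $\mu_k=h_k$ on $X$ for all these $k$.*

**Proof.** Let $E_k$ be the graph of $h_k$. Choose $\lambda\in(0,1)$ so small that, for $t(x,y):=\langle v,y-\lambda x\rangle$, the compact intervals $t(E_k)$ are still disjoint and in the same order.

The slopes $s_k:=-\beta(\beta\lambda)^{k-1}$, with $s_\infty:=0$, are strictly increasing. Choose constants $\gamma_k$ such that the affine functions $s_kt+\gamma_k$ are the pieces of a convex function with one break point inside each gap between these intervals. Then there is $\delta>0$ with

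$$s_kt+\gamma_k\ge s_jt+\gamma_j+\delta\quad\text{on }t(E_k),\text{ for all }j\ne k. \tag{6.1}$$

Put $A_0=0$ and choose $A_k\ge2+(2+\beta A_{k-1})\operatorname{Lip}(h_k)^2$ for $k=1,\dots,N,\infty$. For $k=\infty$ this is possible because $h_\infty$ is a contraction.

For $K>0$ let $p_k=K(\beta\lambda)^kv$, with $p_\infty=0$. Define constants by $C_0=0$ and $C_k-\beta C_{k-1}=K\gamma_k$, and set

$$\widehat U_k(x):=\tfrac12A_k|x|^2+\langle p_k,x\rangle+C_k.$$

Then

$$f_k(x,y):=\widehat U_k(x)-\beta\widehat U_{k-1}(y)=\tfrac12A_k|x|^2-\tfrac12\beta A_{k-1}|y|^2+K\big(s_kt(x,y)+\gamma_k\big).$$

On $E=\bigcup_kE_k$ prescribe $f=f_k$ and $w=\nabla f_k$ on $E_k$.

If $z$ and $z'$ lie in the same $E_k$, the left hand side of (5.1) equals $\frac12A_k|\Delta x|^2-\frac12\beta A_{k-1}|\Delta y|^2$. By the choice of $A_k$ this is at least $|\Delta z|^2$. If they lie in different graphs, (6.1) shows that the left hand side is at least $K\delta-C$, with $C$ independent of $K$. For large $K$ it is therefore at least $|\Delta z|^2$ in all cases.

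Since the $E_k$ are disjoint and compact, $w$ is Lipschitz on $E$. Hence (5.1) holds with $m=1$ and some $M=\kappa$. Let $F\in\mathcal F(1,\kappa)$ be the resulting extension.

For $x\in X$, the strictly convex function $F(x,\cdot)+\beta\widehat U_{k-1}$ has zero gradient at $h_k(x)$ and takes the value $\widehat U_k(x)$ there. Thus the $\widehat U_k$ solve (2.3) with $p=-p_0$, and $\widehat U_\infty$ solves the corresponding Bellman equation. The cost $\ell(x,y)=F(x,y)-\langle p_0,x-\beta y\rangle$ therefore has the required feedbacks. $\square$

**Theorem 6.2.** *Let $X$ have nonempty interior, let $H:X\to\operatorname{int}X$ be Lipschitz, and let $\beta\in(0,1)$ and $N\in\mathbb N$. Then there are $\kappa>1$ and $\ell\in\mathcal F(1,\kappa)$, depending on these data, such that $\mu_N=H$ on all of $X$, while $\mu_\infty$ is constant and the problem has a stable turnpike.*

**Proof.** For a unit vector $v$, the compact interval $\langle v,H(X)\rangle$ lies in the open interval $\langle v,\operatorname{int}X\rangle$. We can therefore choose constant maps $h_1,\dots,h_{N-1}$ with increasing levels below it, and a constant map $h_\infty\equiv x^\star\in\operatorname{int}X$ with level above it. Apply Lemma 6.1 with $h_N=H$. $\square$

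This is the counterpart for rolling plans of the theorem of Boldrin and Montrucchio (1986), with no impatience required. The optimizing agent moves to $x^\star$ in one step and stays there. An agent with the same preferences who looks $N$ periods ahead follows $H$ forever.

## 7. Conclusion

Concavity, patience, an exponential turnpike and a long horizon together do not make the NMPC closed loop converge. They limit the size of its fluctuations, but not their complexity. In the strongly concave class considered here, convergence at all horizons $N\ge2$ is guaranteed for $\kappa<\kappa^*(\beta)$, and this threshold is sharp. For long horizons it is also guaranteed by continuous second derivatives at an exponentially stable turnpike.

Chaos at all horizons is thus tied to a lack of second order smoothness at the turnpike, such as the change of active constraints in Section 4. We do not claim that it is generic. For applications, the results show that persistent irregular oscillations in an NMPC simulation need not come from the optimal solution or from the numerical solver, even if they survive every increase of the horizon. Whether an analogous threshold exists in continuous time remains open.
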